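\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\n}{\mathbf{not}\,}
\newcommand{\lar}{\leftarrow}
\newcommand{\hs}{\mathit{hset}}
\newcommand{\as}{\mathit{aset}}
\newcommand{\cl}{\mathit{cl}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Modular translations of logic programs with monotone\\
constraint atoms: size versus new atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marek, Niemel\"a and Truszczy\'nski proved that programs with monotone
constraint atoms generalize normal programs, lparse programs, and
disjunctive programs with the possible-model semantics. We determine how
much it costs to translate back, for translations that remain correct
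when facts and clauses $a\lar b$ are added. The three formalisms occupy
the two lowest levels of an infinite hierarchy, in which level $d$ allows
nonnegative sums over conditions of $d$ atoms. For each fixed $d\geq1$,
one clause of level $d+1$ and size $O(n)$ requires size
$2^{\Omega(\sqrt{n/(q+1)})}$ at level $d$ if $q$ new atoms are allowed.
For this clause the exponent is optimal up to a factor $O(\log n)$. We
also show that the known encoding of lparse programs uses, up to a
logarithmic factor, the fewest new atoms possible at polynomial size in
the worst case. Finally, if new atoms are unlimited but stable models
must correspond one-to-one, a class of monotone constraints can be
eliminated at polynomial cost exactly when it has monotone circuits of
polynomial size. No complexity-theoretic assumptions are used.
\end{abstract}

\section{Introduction}

This paper studies the cost of eliminating monotone constraint atoms from
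logic programs. We prove lower bounds on the size of modular translations
in terms of the number of new atoms they introduce, and we construct
translations that come close to these bounds.

Programs with monotone constraint atoms are due to Marek, Niemel\"a and
Truszczy\'nski \cite{mnt}. Their main result is that the formalism is a
common generalization of normal programs, of the lparse programs of
\cite{sns}, and of disjunctive programs with the possible-model semantics
of \cite{si}. They also proved a converse for pseudo-boolean constraints:
programs built of these can be rewritten as lparse programs clause by
clause, with no new atoms and no growth in size. Their results do not say
whether other monotone constraints add anything that the three older
formalisms cannot express concisely.

Later work widened the generalization to convex constraints \cite{lt} and
to arbitrary ones \cite{spt,syy}. It also produced translations in the
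opposite direction. Abstract constraint atoms can be unfolded into normal
clauses, possibly exponentially many \cite{syy}. Weight atoms can be
removed at polynomial cost with the help of new atoms \cite{fl,bgj,bjn},
and nonmonotone sums can be reduced to monotone ones if disjunction under
the answer-set semantics is available \cite{afg}. Less is known about
lower bounds. Janhunen \cite{jan06} separated classes of normal programs
by showing that faithful modular translations between them do not exist
at all. Lifschitz and Razborov \cite{lr} proved a superpolynomial bound
for translating programs into propositional formulas, without new atoms
and under a complexity assumption. We know of no published superpolynomial
bound for translating polynomial-time monotone constraints into lparse
programs.

Our goal is to strengthen the theorem of \cite{mnt} to a quantitative
separation. We consider {\em replacements}, that is, translations that
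preserve stable models, up to the new atoms, after facts and clauses
$a\lar b$ over the original atoms are added. This is a weak form of
modularity, and the translations of \cite{mnt} have it. A replacement need
not be efficiently computable, and it may represent one stable model by
many.

We classify programs by their {\em degree}, the number of atoms allowed in
a condition of a sum in the body of a clause. Normal and disjunctive
programs have degree $0$, and lparse programs have degree $1$. Our main
theorem concerns one clause of degree $d+1$, whose body counts how many of
$n$ disjoint groups of atoms are entirely true. For fixed $d\geq1$, a
replacement of degree $d$ with $q$ new atoms has size
$2^{\Omega(\sqrt{n/(q+1)})}$. For $d=0$ the bound is
$2^{\Omega(n/(q+1))}$. Thus the converse proved in \cite{mnt} fails as
soon as a constraint may count pairs of atoms, and the same failure recurs
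at every degree. For $d\geq1$ the bound is nearly attained. In particular,
the number of new atoms needed for polynomial size is $n/\log^2n$, up to a
factor $O((\log\log n)^2)$.

The method gives two further results. The encoding of lparse programs in
\cite{mnt} spends one new atom on each negated atom. We show that this
cannot be improved by more than a logarithmic factor at polynomial size,
whatever monotone constraints are used. We also characterize the classes
of constraints that have {\em one-to-one} replacements of polynomial size
in the three formalisms when new atoms are unlimited. All degrees collapse
in that setting, but some polynomial-time constraints still require
exponential size.

\section{Basic concepts and examples}
\label{basic}

A {\em monotone constraint atom} $A$ consists of a finite set $\as(A)$ of
propositional atoms and an upward-closed family of its subsets. A set $M$
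satisfies $A$ if $M\cap\as(A)$ is in the family. We write $kX$ for the
atom ``at least $k$ elements of $X$ are true'', identify a propositional
atom $a$ with $1\{a\}$, and put $\bot=1\emptyset$. A {\em monotone
program} is a finite set of clauses
\[
r=\quad A\lar B_1,\ldots,B_m,\n C_1,\ldots,\n C_k
\]
built of such atoms. Models are defined by reading clauses as
implications. The {\em head set} of $r$ is $\hs(r)=\as(A)$.

Let $Y\subseteq M$. The clause $r$ {\em fires on $Y$ in $M$} if $Y$
satisfies every $B_i$ and $M$ satisfies no $C_j$. The set $Y$ is {\em
closed under $P$ in $M$} if $\hs(r)\cap M\subseteq Y$ for every $r\in P$
that fires on $Y$ in $M$. Firing is monotone in $Y$, so $Y$ has a least
closed superset, which we denote by $\cl_{P,M}(Y)$. The characterization
of stable models by canonical computations \cite{mnt} reads
\begin{equation}
\label{stable}
M\text{ is a stable model of }P\iff
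M\text{ is a model of }P\text{ and }\cl_{P,M}(\emptyset)=M.
\end{equation}
The reader may take this as the definition.

The clauses of an {\em lparse program} are built of atoms $kWl$. Here $W$
assigns nonnegative weights to literals $a$ and $\n a$, and the atom holds
if the weight of the true literals is between $k$ and $l$. Either bound
may be absent. As in \cite{sns,mnt}, negative weights are abbreviations.
The head set of a clause consists of the atoms that occur unnegated in its
head. The clause fires on $Y$ in $M$ if $M$ satisfies its body and, for
each $kWl$ in the body, the unnegated literals true in $Y$ and the negated
literals true in $M$ together have weight at least $k$. With these
conventions (\ref{stable}) restates the definition of stable models of
lparse programs.

We identify a disjunctive clause with the monotone clause that has
$1\{c_1,\ldots,c_k\}$ in place of the head $c_1\vee\cdots\vee c_k$. By the
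theorem of \cite{mnt}, this turns possible models into stable models. For
normal programs it gives the usual stable models. So (\ref{stable})
applies to all programs in this paper.

\begin{definition}
Let $d\geq1$. A {\em $d$-sum} is a function
$p(Y)=\sum_t w_t\varphi_t(Y)$, where each weight $w_t$ is a nonnegative
real and each {\em summand} $\varphi_t$ is a disjunction of conjunctions
of at most $d$ propositional atoms, with values $0$ and $1$. A {\em
$d$-sum atom} is an inequality $p(Y)\geq\theta$.

A monotone program has {\em degree} $d$ if all unnegated atoms in its
bodies are $d$-sum atoms. It has degree $0$ if they are all propositional
atoms. Heads and negated atoms are unrestricted. We also count every
lparse program as having degree $1$. A program of degree $d$ has every
larger degree as well.
\end{definition}

\begin{example}
Pseudo-boolean constraints with nonnegative weights and the maximum
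constraints of \cite{mnt} give $1$-sum atoms. So do product constraints
with weights at least $1$, after taking logarithms. A containment
constraint whose sets have at most $d$ elements gives a $d$-sum atom with
one summand. A lower bound on a ground {\tt \#count} or nonnegative
{\tt \#sum} aggregate of ASP-Core-2 \cite{core}, whose conditions are
conjunctions of at most $d$ atoms, is a $d$-sum atom with one summand for
each tuple.
\end{example}

Each program comes with a finite vocabulary containing its propositional
atoms. The {\em length} of a sum atom or an lparse atom is one plus the
number of occurrences of propositional atoms in it. An abstractly given
atom $A$ has length $1+|\as(A)|$. The {\em size} of a program is the
cardinality of its vocabulary plus the total length of all occurrences of
constraint atoms. Weights and bounds are not counted, which only
strengthens our lower bounds. We write $\log$ for $\log_2$.

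We will use degrees only through the following consequence of the
definitions.

\begin{proposition}
\label{firing}
Let $Q$ have degree $d$ and size $s$. Fix a set $N$, and consider the
clauses of $Q$ that fire on some subset of $N$. For each of them, the
condition ``fires on $Y$ in $N$'' is a conjunction of $d$-sum inequalities
in $Y$ if $d\geq1$, and a conjunction of propositional atoms if $d=0$.
Together these conjunctions have at most $s$ inequalities and at most $s$
summands.
\end{proposition}
\begin{proof}
Negated atoms, negated literals and upper bounds are evaluated in $N$, so
they are constants. What remains are the unnegated body atoms or, in an
lparse clause, lower bounds on weights of unnegated literals.
\end{proof}

\section{Replacements and certificates}
\label{cert}

\begin{definition}
Let $P$ have vocabulary $V$ and let $Q$ have vocabulary $V\cup H$, where
$H$ is a set of {\em new atoms} disjoint from $V$. A {\em test} is a set
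of clauses $a\lar$ and $a\lar b$ with $a,b\in V$. The program $Q$ {\em
replaces} $P$ if, for every test $R$, the stable models of $P\cup R$ are
exactly the sets $N\cap V$, where $N$ is a stable model of $Q\cup R$.

The {\em multiplicity} of $Q$ is the largest number of stable models of a
program $Q\cup R$ that have the same intersection with $V$. The
replacement is {\em one-to-one} if its multiplicity is at most $1$.
\end{definition}

Tests are the contexts used to characterize strong equivalence in
\cite{lpv}. A correct translation that works clause by clause and leaves
the clauses of tests unchanged yields replacements.

\begin{example}
The clauses $h\lar a$ and $h\lar b$ replace $h\lar1\{a,b\}$. The clauses
$c\lar\n a,\n b$ and $h\lar\n c$ do not. With the test $\{a\lar h\}$ they
have the stable model $\{a,h\}$, while the original clause gives only
$\emptyset$.
\end{example}

In the rest of this section $P$ consists of one clause $r_0$, whose head
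is a propositional atom $h$ that does not occur in the body. The program
$Q$ replaces $P$, has size $s$, and uses $q$ new atoms. We call a set
$N\subseteq V\cup H$ {\em admissible} if it is a model of $Q$, $h\in N$,
and $\cl_{Q,N}(N\cap V)=N$.

The first lemma shows that $Q$ cannot store intermediate results in the
original atoms.

\begin{lemma}
\label{closure}
Let $h\in M\subseteq V$ and $Y\subseteq M\setminus\{h\}$.
\begin{enumerate}
\item If $N$ is admissible, $N\cap V=M$, and $\cl_{Q,N}(Y)$ contains an
atom $x\in V\setminus Y$, then $r_0$ fires on $Y$ in $M$.
\item If $r_0$ fires on $Y$ in $M$, then there is an admissible $N$ such
that $N\cap V=M$ and $h\in\cl_{Q,N}(Y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $x\in M$, consider the test
$R_x=\{y\lar\ :y\in Y\}\cup\{v\lar x:v\in M\}$.

(1) The set $N$ is a model of $Q\cup R_x$. The closure of $\emptyset$
under $Q\cup R_x$ in $N$ contains $Y$, hence $x$, hence $M$, and hence,
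by admissibility, $N$. So $N$ is a stable model of $Q\cup R_x$, and $M$ is
a stable model of $P\cup R_x$. If $r_0$ did not fire on $Y$ in $M$, then
$Y$ would be a proper subset of $M$ closed under $P\cup R_x$, contrary to
(\ref{stable}).

(2) By (\ref{stable}), $M$ is a stable model of $P\cup R_h$. Let $N$ be a
stable model of $Q\cup R_h$ with $N\cap V=M$. The set $\cl_{Q,N}(M)$ is
closed under $R_h$ as well as under $Q$, so it equals $N$. Thus $N$ is
admissible. If $h\notin\cl_{Q,N}(Y)$, then $\cl_{Q,N}(Y)$ is a proper
subset of $N$ closed under $Q\cup R_h$, which is impossible.
\end{proof}

Suppose that $r_0$ fires on $Y$ in $M$, and choose $N$ as in Lemma
\ref{closure}(2). Starting from $Y$, repeatedly choose a clause $r\in Q$
that fires on the current set and for which $\hs(r)\cap N$ is not
contained in it, and add $\hs(r)\cap N$. Stop as soon as an atom
$x\in V\setminus Y$ is added. This must happen, because
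$h\in\cl_{Q,N}(Y)$. The chosen clauses $r_1,\ldots,r_t$ are distinct. Each
step before the last adds a new atom, so $t\leq q+1$.

Put $E=N\cap H$. We call $(E,r_1,\ldots,r_t,x)$ a {\em certificate} for
$(Y,M)$. It determines the sets
\[
E_j=E\cap(\hs(r_1)\cup\cdots\cup\hs(r_j)),\qquad E_0=\emptyset,
\]
and each $r_j$ fires on $Y\cup E_{j-1}$ in $N=M\cup E$.

\begin{lemma}
\label{certificates}
There are at most $(4s)^{q+2}$ certificates. Let $(E,r_1,\ldots,r_t,x)$ be
a certificate for $(Y,M)$, and let $Y'\subseteq M\setminus\{h,x\}$. If
each $r_j$ fires on $Y'\cup E_{j-1}$ in $M\cup E$, then $r_0$ fires on
$Y'$ in $M$.
\end{lemma}
\begin{proof}
There are at most $2^q$ sets $E$, at most $(s+1)^{q+1}$ sequences of
clauses, and at most $s$ atoms $x$. This gives the first assertion. For
the second, induction on $j$ shows that $\cl_{Q,M\cup E}(Y')$ contains
$\hs(r_j)\cap(M\cup E)$. In particular it contains $x$, and Lemma
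\ref{closure}(1) applies.
\end{proof}

\section{Sum atoms and complete groups}
\label{groups}

To obtain a lower bound from Lemma \ref{certificates}, we have to show
that one certificate serves only a small fraction of the sets on which
$r_0$ fires. This section proves the required estimate.

Let $d\geq1$, and let $X_1,\ldots,X_m$ be disjoint {\em groups} of $d+1$
atoms each. For $z\subseteq[m]=\{1,\ldots,m\}$ put
$X_z=\bigcup_{i\in z}X_i$. A group is {\em complete} in $Y$ if it is a
subset of $Y$, and $\pi(Y)$ is the number of such groups.

Throughout the section, $K$ is the family of all subsets of $X_{[m]}$ that
satisfy a system of at most $s$ inequalities on $d$-sums, with at most $s$
summands in total, where $s\geq2$. We assume that
\[
\pi(Y)\geq\kappa\quad\text{for every }Y\in K,
\]
and we put
\[
L=\lceil(d+1)\ln(4s)\rceil,\qquad u=4(d+1)L.
\]

A conjunction of $d$ atoms cannot see a whole group, so it often survives
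when one atom is deleted from every group. Consequently, many incomplete
groups can substitute for a few complete ones. The next lemma makes this
precise.

\begin{lemma}
\label{packing}
Let $z\subseteq[m]$ and $|z|<\kappa$. There are no $u$ pairwise disjoint
sets $F_1,\ldots,F_u\subseteq[m]$ such that $X_{z\cup F_j}\in K$ for all
$j$.
\end{lemma}
\begin{proof}
Suppose that such sets exist. We may assume that they are disjoint from
$z$. Obtain $D_j$ from $X_{F_j}$ by deleting one atom from each group,
uniformly and independently at random. The set
$Z=X_z\cup D_1\cup\cdots\cup D_u$ has $\pi(Z)=|z|<\kappa$. We will derive
a contradiction by showing that $Z\in K$ with positive probability.

Say that a summand is {\em gained by $j$} if it is false on $X_z$ and true
on $X_{z\cup F_j}$. In that case one of its conjunctions is true on
$X_{z\cup F_j}$. The conjunction has at most $d$ atoms, and each is
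deleted with probability at most $1/(d+1)$. Hence
\begin{equation}
\label{survive}
\Pr[\text{the summand is true on }X_z\cup D_j]\geq\frac1{d+1}.
\end{equation}
Call a summand {\em frequent} if it is gained by at least $L$ indices, and
{\em rare} if it is gained by at least one and fewer than $L$.

The sets $D_j$ are independent. By (\ref{survive}), a frequent summand is
false on $Z$ with probability at most $e^{-L/(d+1)}\leq1/(4s)$. So all
frequent summands are true on $Z$ with probability at least $3/4$.

Now fix an inequality $p\geq\theta$ of the system. Let $g$ be
$\theta-p(X_z)$ minus the total weight of the frequent summands of $p$. We
claim that, with probability at least $1-1/(4s)$, the rare summands of $p$
that are true on $Z$ have total weight at least $g$. We may assume that
$g>0$.

Let $G_j$ be the weight of the rare summands of $p$ gained by $j$. Since
$p(X_{z\cup F_j})\geq\theta$, we have $G_j\geq g$. Let $\xi_jG_j$ be the
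weight of those among them that are true on $X_z\cup D_j$. The variables
$\xi_j$ are independent and lie in $[0,1]$. By (\ref{survive}), each has
mean at least $1/(d+1)$. Using $e^{-y}\leq1-y/2$ on $[0,1]$, we obtain
\[
\Pr\Big[\sum_j\xi_j<L\Big]\leq e^L\prod_j\mathbb E\,e^{-\xi_j}
\leq\exp\Big(L-\frac u{2(d+1)}\Big)=e^{-L}\leq\frac1{4s}.
\]
A rare summand is counted fewer than $L$ times in $\sum_j\xi_jG_j$. So
when $\sum_j\xi_j\geq L$, the rare summands true on $Z$ have weight at
least $L^{-1}\sum_j\xi_jG_j\geq g$. This proves the claim.

There are at most $s$ inequalities. Thus, with probability at least $1/2$,
all frequent summands are true on $Z$ and the conclusion of the claim
holds for every inequality. In that event $Z\in K$.
\end{proof}

We turn this local property into a count by the random-order argument of
Paturi, Pudl\'ak and Zane \cite{ppz}. Lemma \ref{packing} takes the place
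of their bound on the width of clauses.

\begin{proposition}
\label{count}
At most $2^{m-\kappa/(4u)}$ sets $z\subseteq[m]$ satisfy $|z|=\kappa$ and
$X_z\in K$.
\end{proposition}
\begin{proof}
The family $\mathcal U=\{z:X_z\in K\}$ is upward closed. Let
$z\in\mathcal U$, $|z|=\kappa$ and $i\in z$. Color the elements of $[m]$
independently and uniformly with $2u$ colors. By Lemma \ref{packing},
fewer than $u$ color classes $F$ satisfy
$(z\setminus\{i\})\cup F\in\mathcal U$. All classes have the same
distribution, and so
\begin{equation}
\label{half}
\Pr[(z\setminus\{i\})\cup F\in\mathcal U]\leq\tfrac12
\end{equation}
when $F$ contains each index independently with probability $1/(2u)$. By
upward closure, (\ref{half}) also holds for smaller probabilities.

Generate a random subset of $[m]$ as follows. Give the indices independent
uniform times $\tau_i\in[0,1]$ and process them in increasing order of
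time. Call $i$ {\em forced} if the set consisting of the indices selected
so far and of all indices later than $i$ is not in $\mathcal U$. Select
$i$ if it is forced, and otherwise decide by a fair coin.

Fix $z\in\mathcal U$ with $|z|=\kappa$, and follow the run in which all
decisions agree with $z$. In that run $i$ is forced exactly when
\[
(z\setminus\{i\})\cup\{j:\tau_j>\tau_i\}\notin\mathcal U.
\]
This can happen only for $i\in z$, so the run is possible. If $f$ indices
are forced, the probability of generating $z$, given the times, is
$2^{f-m}$.

For $i\in z$, we have $\tau_i\geq1-1/(2u)$ with probability $1/(2u)$.
Given such a value of $\tau_i$, (\ref{half}) shows that $i$ is forced with
probability at least $1/2$. Hence $\mathbb Ef\geq\kappa/(4u)$. By Jensen's
inequality, $z$ is generated with probability at least
$2^{\kappa/(4u)-m}$. These probabilities add up to at most $1$.
\end{proof}

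\section{A hierarchy of monotone programs}
\label{hierarchy}

Let $d\geq0$, let $n\geq2$ be even, and take $n$ disjoint groups of $d+1$
atoms. Let $A_{n,d}$ be the atom $\pi(Y)\geq n/2$, and let $P_{n,d}$
consist of the clause
\[
h\lar A_{n,d}.
\]
This is a definite Horn program in the sense of \cite{mnt}. It has degree
$d+1$ and size $O((d+1)n)$.

\begin{example}
The atom $A_{n,0}$ is a cardinality atom. The atom $A_{n,1}$ says that at
least half of the pairs $\{a_i,b_i\}$ are complete. With $n$ new atoms,
$P_{n,1}$ is replaced by the clauses $c_i\lar a_i,b_i$ and
$h\lar(n/2)\{c_1,\ldots,c_n\}$.
\end{example}

We can now prove our main result. It shows that a program of lower degree
needs almost that many new atoms if it is to remain small.

\begin{theorem}
\label{main}
Let $Q$ be a program of degree $d$ and size $s$ that replaces $P_{n,d}$
using $q$ new atoms. Then
\[
\log(4s)\ \geq\ \frac n{q+3}\quad\text{if }d=0,\qquad\quad
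\log(4s)\ \geq\ \frac1{6(d+1)}\sqrt{\frac n{q+3}}\quad\text{if }d\geq1.
\]
\end{theorem}
\begin{proof}
Put $\sigma=\log(4s)$. For every $z\subseteq[n]$ with $|z|=n/2$, choose a
certificate for $(X_z,V)$. Since $s\geq|V|\geq n+1$, there are at least
$2^n/(n+1)\geq2^{n-\sigma}$ such sets $z$. By Lemma \ref{certificates},
one certificate $(E,r_1,\ldots,r_t,x)$ is shared by a nonempty family
$\mathcal Z$ of them with
\begin{equation}
\label{many}
|\mathcal Z|\geq2^{n-(q+3)\sigma}.
\end{equation}

Let $J$ be the set of indices of the groups that do not contain $x$. Each
$z\in\mathcal Z$ is a subset of $J$, because $x\notin X_z$. Define
\[
K=\{Y\subseteq X_J:\ r_j\text{ fires on }Y\cup E_{j-1}\text{ in }
V\cup E\text{ for }j=1,\ldots,t\}.
\]
Then $X_z\in K$ for every $z\in\mathcal Z$. By Lemma \ref{certificates},
$\pi(Y)\geq n/2$ for every $Y\in K$.

Let $d=0$. By Proposition \ref{firing}, $K$ has a least element. This
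element has at least $n/2$ atoms, so it equals $X_z$ for every
$z\in\mathcal Z$. Hence $|\mathcal Z|=1$, and (\ref{many}) gives
$(q+3)\sigma\geq n$.

Let $d\geq1$. Substituting constants for the atoms outside $X_J$ turns
$d$-sums into $d$-sums, and the clauses $r_j$ are distinct. So by
Proposition \ref{firing}, $K$ is defined by at most $s$ inequalities with
at most $s$ summands. Proposition \ref{count}, with $m=|J|\leq n$ and
$\kappa=n/2$, gives $|\mathcal Z|\leq2^{n-n/(8u)}$. Since
$(d+1)\sigma\geq6$, we have $L\leq0.7(d+1)\sigma+1\leq(d+1)\sigma$, and so
$u\leq4(d+1)^2\sigma$. Comparing with (\ref{many}), we obtain
\[
n\leq8u(q+3)\sigma\leq32(d+1)^2(q+3)\sigma^2.\qedhere
\]
\end{proof}

The case $d=0$ applies to normal programs and to disjunctive programs with
the possible-model semantics. The case $d=1$ applies to all lparse
programs, including those with negated literals, upper bounds and
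arbitrarily large weights.

The square root in Theorem \ref{main} cannot be removed. The bound is
nearly attained already by lparse programs, for every fixed $d\geq1$. The
first step of the proof is the usual depth-three construction for
threshold functions (see \cite{bop}).

\begin{theorem}
\label{upper}
Fix $d\geq1$. For every $t$ with $2\leq t\leq n$, some lparse program of
size $n\cdot2^{O(\sqrt{t\log t})}$ replaces $P_{n,d}$ using
$O((n/t)\log t)$ new atoms. For $t=n$ no new atoms are needed.
\end{theorem}
\begin{proof}
We build a monotone program with pseudo-boolean atoms. Writing its negated
atoms as upper bounds, as in \cite{mnt}, changes neither the models nor
the firing of clauses, and gives an lparse program.

Divide the groups into $b=\lceil n/t\rceil$ batches of at most $t$ groups.
Let $\pi_j(Y)$ count the complete groups in batch $j$. We first express
the condition $\pi_j\geq c$ by cardinality atoms. Put
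$k=\lceil\sqrt{t\log t}\rceil$, and cut the batch into at most
$\lceil t/k\rceil$ parts of at most $k$ groups. The condition holds if and
only if $c$ can be distributed among the parts so that each part has at
least its share of complete groups. There are at most
$(k+1)^{\lceil t/k\rceil}$ distributions. The requirement on one part is a
monotone function of at most $(d+1)k$ atoms, so it is a conjunction of at
most $2^{(d+1)k}$ atoms of the form $1Z$. Thus $\pi_j\geq c$ is a
disjunction of conjunctions of cardinality atoms, of total length
$2^{O(\sqrt{t\log t})}$. A clause with $[\pi_j\geq c]$ in its body will
stand for one clause per disjunct. If $t=n$, the clauses
$h\lar[\pi_1\geq n/2]$ already replace $P_{n,d}$.

In general, introduce for each batch an atom $g_j$, and
$\lceil\log(t+1)\rceil$ atoms that hold a number $c_j$ in binary. Let $C$
be the set of all these counter atoms. The conditions $c_j\geq c$ and
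$\sum_jc_j\geq n/2$ are pseudo-boolean atoms. We write $[c_j=c]$ for the
pair $c_j\geq c,\ \n(c_j\geq c+1)$. The program $Q$ consists of
\begin{align}
0C&\lar \label{u1}\\
g_j&\lar[c_j=c],\ [\pi_j\geq c] &&(1\leq j\leq b,\ 0\leq c\leq t)
 \label{u2}\\
h&\lar g_1,\ldots,g_b,\ \textstyle\sum_jc_j\geq n/2 \label{u3}\\
\bot&\lar\n h,\ \textstyle\sum_jc_j\geq n/2 \label{u4}\\
\bot&\lar\n h,\ [c_j=c],\ [\pi_j\geq c+1] &&(1\leq j\leq b,\ 0\leq c<t).
 \label{u5}
\end{align}
Its size and number of new atoms are as stated. Write $P=P_{n,d}$, and let
$R$ be a test.

Let $N$ be a stable model of $Q\cup R$, with counter values $c_j$, and let
$M=N\cap V$. If $h\notin M$, then (\ref{u4}) and (\ref{u5}) give
$\pi(M)\leq\sum_jc_j<n/2$. So $M$ is a model of $P\cup R$. Put
$Z=\cl_{P\cup R,M}(\emptyset)$. The set
\[
Z\cup(N\cap C)\cup\{g_j\in N:\pi_j(Z)\geq c_j\}
\]
is closed under $Q\cup R$ in $N$, because (\ref{u3}) fires on it only if
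$\pi(Z)\geq n/2$. It therefore equals $N$. Hence $Z=M$, and $M$ is a
stable model of $P\cup R$.

Conversely, let $M$ be a stable model of $P\cup R$, and put
$Z=\cl_{R,M}(\emptyset)$. If $\pi(Z)\geq n/2$, then $h\in M$. Otherwise
$Z$ is also closed under $P$, and $Z=M$. Extend $M$ to $N$ by making all
$g_j$ true and setting $c_j=\pi_j(Z)$. In both cases $N$ is a model of
$Q\cup R$. The closure of $\emptyset$ under $Q\cup R$ in $N$ contains $Z$
and $N\cap C$, hence all $g_j$, and in the first case also $h$. Its
intersection with $V$ is thus closed under $P\cup R$ in $M$, and equals
$M$. So $N$ is a stable model of $Q\cup R$.
\end{proof}

\begin{corollary}
Fix $d\geq1$, and consider replacements of $P_{n,d}$ of degree $d$.
\begin{enumerate}
\item If $s$ is the least size of one with at most $q$ new atoms, then
$\log s$ is $\Omega(\log n+\sqrt{n/(q+1)})$ and
$O(\log n+\sqrt{n/(q+1)}\log n)$.
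\item Polynomial size requires $\Omega(n/\log^2n)$ new atoms, and
$O(n(\log\log n)^2/\log^2n)$ new atoms suffice for it.
\end{enumerate}
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem \ref{main} and $s\geq n$. For the
upper bound in (1), use Theorem \ref{upper} with
$t=\min\{n,\,2+\lceil cn\log n/(q+1)\rceil\}$, where $c$ is a sufficiently
large constant. For (2), take $t=\lceil\log^2n/\log\log n\rceil$.
\end{proof}

\section{New atoms in encodings of lparse programs}

We now turn to the embedding of lparse programs into monotone programs. In
\cite{mnt}, each literal $\n b$ inside a weight atom is first replaced by
a new atom $\bar b$, defined by $\bar b\lar\n b$. One might hope to avoid
these atoms by using more powerful monotone constraints. Certificates show
that little can be saved.

For even $n\geq2$, let $L_n$ consist of the lparse clause
\[
h\lar1\{a_1,\n b_1\},\ \ldots,\ 1\{a_n,\n b_n\},
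\]
in which all weights are $1$. The encoding of \cite{mnt} replaces $L_n$ in
linear size with $n$ new atoms.

\begin{theorem}
Let $Q$ be a monotone program of size $s$, built of arbitrary monotone
constraint atoms, that replaces $L_n$ using $q$ new atoms. Then
$\log(4s)\geq n/(q+3)$. In particular, polynomial size requires
$\Omega(n/\log n)$ new atoms.
\end{theorem}
\begin{proof}
For $z\subseteq[n]$ with $|z|=n/2$, put
\[
Y_z=\{a_i:i\in z\},\qquad M_z=\{h,a_1,\ldots,a_n\}\cup\{b_i:i\in z\}.
\]
The clause of $L_n$ fires on $Y_{z'}$ in $M_z$ exactly when
$z\subseteq z'$, that is, when $z=z'$. Choose a certificate for each pair
$(Y_z,M_z)$.

Suppose that $z$ and $z'$ share the certificate $(E,r_1,\ldots,r_t,x)$.
Then $Y_{z'}\subseteq M_z\setminus\{h,x\}$. The unnegated body atoms of
$r_j$ are true on $Y_{z'}\cup E_{j-1}$, and the atoms it negates are false
on $M_z\cup E$. As $Q$ is a monotone program, this means that $r_j$ fires
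on $Y_{z'}\cup E_{j-1}$ in $M_z\cup E$. By Lemma \ref{certificates}, the
clause of $L_n$ fires on $Y_{z'}$ in $M_z$, and so $z=z'$. Therefore
$(4s)^{q+2}\geq\binom n{n/2}\geq2^n/(4s)$.
\end{proof}

\section{Monotone programs and monotone circuits}

So far we have limited the number of new atoms and allowed any
multiplicity. In this section we do the opposite. A {\em monotone circuit}
has binary $\wedge$ and $\vee$ gates and may use the constants $0$ and
$1$. We need two published results.

\begin{itemize}
\item Every function $\sum_{i\leq m}w_iy_i\geq\theta$ with nonnegative
real weights has a monotone circuit of size polynomial in $m$,
independently of the weights \cite{bw}.
\item Every monotone circuit that decides whether a subgraph of $K_{n,n}$
has a perfect matching has size at least $2^{n^{1/3-o(1)}}$ \cite{cgrss}.
\end{itemize}

\begin{proposition}
\label{circuit}
Let $A$ be a monotone constraint atom and let $h\notin\as(A)$. Suppose
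that $h\lar A$ is replaced by a program $Q$ of some degree, with size $s$
and multiplicity $\mu$. Then $A$ has a monotone circuit of size
$\mu\cdot s^{O(1)}$, where the implied constant is absolute.
\end{proposition}
\begin{proof}
An admissible set $N\supseteq V$ is a stable model of
$Q\cup\{v\lar\ :v\in V\}$, so there are at most $\mu$ such sets. By Lemma
\ref{closure}, a set $Y\subseteq\as(A)$ satisfies $A$ if and only if
$h\in\cl_{Q,N}(Y)$ for one of them.

For fixed $N$, the closure is reached by at most $s$ rounds, each of which
adds $\hs(r)\cap N$ for all clauses $r$ that fire. By Proposition
\ref{firing} and \cite{bw}, one round is computed by a monotone circuit of
size $s^{O(1)}$. We compose the rounds and take the disjunction over $N$.
\end{proof}

For a class $\mathcal F$ of abstractly given monotone constraint atoms, an
{\em $\mathcal F$-program} is a monotone program built of propositional
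atoms and atoms from $\mathcal F$.

\begin{theorem}
\label{criterion}
The following conditions on $\mathcal F$ are equivalent.
\begin{enumerate}
\item The atoms $A\in\mathcal F$ have monotone circuits of size polynomial
in $|\as(A)|$.
\item $\mathcal F$-programs have one-to-one replacements of polynomial
size that are normal programs.
\item $\mathcal F$-programs have one-to-one replacements of polynomial
size, each of which has some degree. In particular, these may be lparse
programs or disjunctive programs with the possible-model semantics.
\end{enumerate}
\end{theorem}
\begin{proof}
Normal programs have degree $0$, so (2) implies (3). Proposition
\ref{circuit} shows that (3) implies (1).

That (1) implies (2) is the standard normalization by circuits
\cite{bgj}; we give the argument for completeness. Let $P$ be an
$\mathcal F$-program. For every constraint atom $A$ in $P$, take a
monotone circuit with output gate $o_A$. Introduce a new atom for each
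gate, defined by the usual Horn clauses. For $x\in V$ add
$\bar x\lar\n x$. For a clause $r\in P$ with head $A$, let $\beta_r$ be
its body with every constraint atom replaced by its output gate. With one
more new atom $f$, add
\[
x\lar\beta_r,\n\bar x\quad(x\in\hs(r)),\qquad\quad
f\lar\beta_r,\n o_A,\n f.
\]
The resulting normal program $Q$ has polynomial size.

Let $R$ be a test. For $Z\subseteq M\subseteq V$, let $N(Z,M)$ consist of
$Z$, the atoms $\bar x$ with $x\notin M$, and the gates that are true on
$Z$. No stable model of $Q\cup R$ contains $f$. Stable models are
supported and the circuits are acyclic, so each stable model of $Q\cup R$
has the form $N(M,M)$. Moreover, $N(M,M)$ is a model of $Q\cup R$ exactly
when $M$ is a model of $P\cup R$.

If $Z\subsetneq M$ is closed under $P\cup R$ in $M$, then $N(Z,M)$ is a
proper subset of $N(M,M)$ closed under $Q\cup R$. Conversely, let $N'$ be
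closed under $Q\cup R$ in $N(M,M)$, and put $Z=N'\cap V$. Then
$N'\supseteq N(Z,M)$. Hence $Z$ is closed under $P\cup R$ in $M$, and
$Z=M$ implies $N'=N(M,M)$. By (\ref{stable}), the map $M\mapsto N(M,M)$ is
a bijection between the stable models of $P\cup R$ and those of $Q\cup R$.
\end{proof}

By \cite{bw}, the construction in this proof also has polynomial size for
programs built of sum atoms. So the restriction on new atoms in Theorem
\ref{main} is essential. For other constraints, no number of new atoms is
enough unless the multiplicity is very large.

\begin{corollary}
Let $A_n$ be the monotone atom on the $n^2$ edges of $K_{n,n}$ that says
``the true edges contain a perfect matching''. Every one-to-one
replacement of $h\lar A_n$ by a program of any degree has size at least
$2^{n^{1/3-o(1)}}$. A replacement of any degree and of polynomial size has
multiplicity at least $2^{n^{1/3-o(1)}}$.
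\end{corollary}
\begin{proof}
Combine Proposition \ref{circuit} with the bound of \cite{cgrss}.
\end{proof}

\section{Discussion}

The theorem of \cite{mnt} places three formalisms inside the class of
monotone programs. We have shown that, for modular translations with few
new atoms, they form the bottom of an infinite strict hierarchy. The
separating constraints only count conjunctions. A grounder typically gives
each such conjunction an atom of its own. Theorems \ref{main} and
\ref{upper} show that, for our clauses, a modular translation of
polynomial size can save a factor of about $\log^2n$ on these atoms and no
more.

Several of our tools have predecessors. The counting in Proposition
\ref{count} is adapted from \cite{ppz}, and trade-offs between auxiliary
variables and size were derived from that work for CNF encodings of parity
\cite{ekms}. Lower bounds for monotone threshold circuits of small depth
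go back to Yao \cite{yao} and to H{\aa}stad and Goldmann \cite{hg}, who
separate the depths of such circuits. Our hierarchy concerns instead the
length of the conditions inside a sum, and allows recursion through the
new atoms. Lemmas \ref{certificates} and \ref{packing} handle these two
features. The link with monotone circuits in Theorem \ref{criterion} is
analogous to the one found by Bessiere, Katsirelos, Narodytska and Walsh
\cite{bknw} for CNF decompositions of global constraints.

Our lower bounds depend on tests. They do not apply to translations that
need to see the whole program, such as those based on level rankings
\cite{jan23}. They also depend on (\ref{stable}), and so do not cover
disjunctive programs under the answer-set semantics. Finally, we do not
know how to close the logarithmic gap between the exponents in Theorems
\ref{main} and \ref{upper}.

\end{document}
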